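\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\iN}{N_{\rm in}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{The Number of Switches Needed for Structural Controllability of Switched Linear Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Li, Du, Sinopoli, and Chen determined how many subsystems a sparsity pattern needs to support a controllable ensemble of $q$ switched linear systems of dimension $n$. Their criterion does not limit how often the subsystems are revisited. We study the least number of switches of a single signal under which some ensemble with the pattern is controllable. We prove that $(k-1)n$ switches suffice whenever the pattern is structurally controllable with $k$ subsystems, and that $n-1$ suffice if this is so for every $q$. Both bounds are independent of $q$, hold for almost all ensembles with the pattern, and are attained. We then show that using the least number $k^*$ of subsystems that works for every $q$ can be very costly. For each fixed $k^*\ge2$, there are patterns whose large ensembles need $(1-o(1))n$ switches with $k^*$ subsystems, but only $(\log n)^{O(1)}$ switches with $k^*+1$ subsystems. For other patterns, the two numbers are exactly $\sqrt{k^*n}-1$ and $k^*$. Up to a logarithmic factor, these gaps are already present for $q=1$.
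\end{abstract}

\section{Introduction}
In ensemble control, one input has to steer many systems that do not interact. The structural version of the problem asks which sparsity patterns make this possible. For arbitrarily large time-invariant ensembles, the state nodes of the associated digraph must be covered by disjoint cycles~\cite{chen,yin}. Yin, Li, Du, Sinopoli, and Chen~\cite{yin} showed that switching relaxes this requirement. They characterized the patterns that support a controllable ensemble of $q$ systems with $k$ subsystems, and they computed the least $k=k^*$ that works for all $q$.

A switched system uses two resources: the subsystems it has, and the switches it makes among them. The results of~\cite{yin} are optimal for the first and leave the second unrestricted. This raises two questions. Can the number of switches also be kept bounded as $q\to\infty$? And can both resources be minimized together? Every subsystem is drawn from the same pattern, so one might expect that returning to an old subsystem is about as useful as moving to a new one.

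The answer to the first question is yes, and the answer to the second is no. Let $n$ be the dimension of an individual system. We count the switches of one signal that serves all initial and target states. Our contributions are as follows.
\begin{enumerate}
\item If a pattern is structurally controllable for $(k,q)$, then $(k-1)n$ switches suffice for almost every ensemble with that pattern. If it is structurally controllable for $(k,q)$ for all $q$, then $n-c$ switches suffice, where $c\ge1$ is the largest number of nodes covered by disjoint cycles. Both bounds are attained (Theorem~\ref{thm:bounds}).
\item For each fixed $k^*\geq2$, we construct patterns for which $k^*$ subsystems force $(1-o(1))n$ switches when $q$ is large. This is asymptotically the worst possible. One more subsystem brings the number down to $(\log n)^{O(1)}$. For other patterns, the extra subsystem reduces $n^{1-\varepsilon}$ switches to a constant, or exactly $\sqrt{k^*n}-1$ switches to $k^*$ (Theorem~\ref{thm:gap}).
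\end{enumerate}
The upper bounds use the symmetry among the subsystems that a common pattern provides. The lower bounds use patterns for which the Hall-type condition of~\cite{yin} is tight. Tightness forces a large quotient system, in which a switching interval gains only about one dimension per individual.

We mention the closest earlier work. Structural controllability goes back to Lin~\cite{lin}. The criterion for one switched system is due to Liu, Lin, and Chen~\cite{liu}, with a complete proof by Zhang, Xia, and Li~\cite{cactus}. A single switching signal can realize the whole controllable subspace~\cite{sun,xie}, and the length of such signals is studied in~\cite{ji} and, in discrete time, in~\cite{mason}. These bounds concern arbitrary matrices and grow with the state dimension, which here is $nq$. For arbitrary matrices, growth in $q$ is unavoidable (Remark~\ref{rem:generic}). Work on temporal networks~\cite{temporal,lebon} treats prescribed switching sequences with free parameters on the successive intervals. Pequito and Pappas~\cite{pequito} showed that minimizing the number of modes used is NP-hard when the modes have different patterns. We are not aware of earlier sharp bounds on the number of switches for ensembles, or of a separation between $k^*$ and $k^*+1$ subsystems with a common pattern.

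Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the two theorems. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:end} records what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Switched ensembles and controlling signals}
Following~\cite{yin}, we consider
\begin{equation}\label{eq:sys}
\dot x_p(t)=A_p[\sigma(t)]x_p(t)+B_p[\sigma(t)]u(t),\qquad p=1,\dots,q,
\end{equation}
with $x_p(t)\in\R^n$, $u(t)\in\R^m$, and a piecewise constant signal $\sigma:[0,T]\to\{1,\dots,k\}$. Let $A[\ell]$ be the block diagonal matrix with blocks $A_p[\ell]$, and let $B[\ell]$ be obtained by stacking the $B_p[\ell]$.

A signal with $N-1$ switches consists of $N$ \emph{segments}, which we number backward in time. Segment $j$ uses subsystem $\ell_j$ and has length $h_j>0$. Write $\langle A|B\rangle:=\sum_{i\ge0}\im A^iB$. By variation of constants, the states reachable from the origin under $\sigma$ form the subspace
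\begin{equation}\label{eq:reach}
\cR_N=\sum_{j=1}^N\Phi_j\,\langle A[\ell_j]\,|\,B[\ell_j]\rangle,\qquad \Phi_1:=I,\quad\Phi_{j+1}:=\Phi_je^{h_jA[\ell_j]}.
\end{equation}
We call $\sigma$ \emph{controlling} if $\cR_N=\R^{nq}$. Equivalently, any state can be steered to any other state under $\sigma$. We call $\sigma$ \emph{cyclic} if $\ell_j\equiv j\pmod k$ for all $j$.

\subsection{Sparsity patterns, digraphs, and covers}
A \emph{sparsity pattern} $\bS$ is a coordinate subspace of $\R^{n\times(n+m)}$. Its digraph $G$ has a set $V^\alpha$ of $n$ state nodes and a set $V^\beta$ of $m$ control nodes. Each free entry gives an edge from the node of its column to the node of its row. We call $G$ \emph{accessible} if every state node can be reached from a control node. For $V'\subseteq V^\alpha$, the set of in-neighbors of $V'$ is $\iN(V')$, and its state and control parts are $\iN^\alpha(V')$ and $\iN^\beta(V')$.

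An ensemble \emph{has pattern $\bS$} if all $[A_p[\ell]\ B_p[\ell]]$ belong to $\bS$. The stacked matrices then range over a pattern $\hat\bS$, whose digraph $\hat G$ consists of $q$ copies of $G$ with their control nodes identified. The pattern $\bS$ is \emph{structurally controllable for $(k,q)$} if some such ensemble is controllable under unrestricted switching. By~\cite[Theorem~1]{yin}, this holds if and only if $G$ is accessible and
\begin{equation}\label{eq:hall}
k|\iN^\beta(V')|+kq|\iN^\alpha(V')|\ge q|V'|\qquad\text{for all }V'\subseteq V^\alpha.
\end{equation}
Let $\cK(\bS)$ be the set of $k$ such that $\bS$ is structurally controllable for $(k,q)$ for all $q$, and let $k^*:=\min\cK(\bS)$.

A \emph{$k$-cover} of a digraph is a spanning subgraph in which each state node has exactly one in-neighbor and each node has at most $k$ out-neighbors. A self-loop counts toward both numbers. Each weakly connected component of a cover is of one of two types. A \emph{tree component} is an out-tree rooted at a control node. A \emph{cycle component} is a directed cycle with out-trees attached.

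\begin{Lemma}\label{lem:cover}
If $\bS$ is structurally controllable for $(k,q)$, then $\hat G$ has a $k$-cover. If $k\in\cK(\bS)$, then $G$ has a $k$-cover in which every state node lies in a cycle component.
\end{Lemma}
\begin{proof}
By~\cite[Section~4]{yin}, condition~\eqref{eq:hall} is equivalent to $k|\iN(\hat V')|\ge|\hat V'|$ for all sets $\hat V'$ of state nodes of $\hat G$. If $k\in\cK(\bS)$, then letting $q\to\infty$ in~\eqref{eq:hall} gives $k|\iN^\alpha(V')|\ge|V'|$ in $G$. In each case, apply Hall's theorem with $k$ copies of each admissible in-neighbor.
\end{proof}

``Almost all'' refers to Lebesgue measure. A matrix depending analytically on a point of a Euclidean space attains its maximal rank almost everywhere. We call this maximum the \emph{generic dimension} of its column space.

\section{Main Results}\label{sec:main}

\subsection{Sharp bounds independent of the ensemble size}
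\begin{Definition}
Let $s(\bS,k,q)$ be the least number of switches of a controlling signal, over all ensembles of $q$ systems with $k$ subsystems and pattern $\bS$. It is $\infty$ if there is no such signal. Let $s(\bS,k):=\sup_q s(\bS,k,q)$.
\end{Definition}
The number $s(\bS,k,q)$ is nonincreasing in $k$ and nondecreasing in $q$. Let $c=c(\bS)$ be the largest number of nodes of $G$ covered by node-disjoint directed cycles.

\begin{Theorem}\label{thm:bounds}
Let $\bS\subseteq\R^{n\times(n+m)}$ be a sparsity pattern.
\begin{enumerate}
\item If $\bS$ is structurally controllable for $(k,q)$, then
\[s(\bS,k,q)\le(k-1)n.\]
For every $k\ge2$ and infinitely many $n$, equality holds for some single-input pattern with $q=k$.
\item If $k\in\cK(\bS)$, then
\[\lceil n/c\rceil-1\le s(\bS,k)\le n-c.\]
For all $1\le c\le n$, some single-input pattern attains the upper bound for every $k\geq2$.
\end{enumerate}
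In both items, the cyclic signal with as many switches as the upper bound allows is controlling for almost all choices of the matrices and the segment lengths.
\end{Theorem}

For $c=n$, item~2 recovers the fact that no switching is needed when disjoint cycles cover all state nodes. For $c=1$, it gives $s(\bS,k)=n-1$.

\begin{Remark}\label{rem:generic}
``Almost all'' cannot be replaced by ``all controllable.'' Take $n=k=2$, $A_p[1]=e_2e_1^\top$, $A_p[2]=p\,e_1e_2^\top$, and $B_p[\ell]=e_1$. The vectors $(A[2]A[1])^jB[1]=(p^je_1)_{p=1}^q$, for $j\geq0$, and their images under $A[1]$ span $\R^{2q}$. Hence the ensemble is controllable~\cite{sun}. But $A[\ell]^2=0$, so each term of~\eqref{eq:reach} has dimension at most two, and at least $q-1$ switches are needed.
\end{Remark}

\subsection{The cost of using the fewest subsystems}
\begin{Theorem}\label{thm:gap}
Fix $k\ge2$ and $0<\varepsilon<1$. For each of the following items, there is a family of single-input patterns with $k^*=k$ and $n\to\infty$ that satisfies it:
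\begin{enumerate}
\item $s(\bS,k)=\sqrt{kn}-1$ and $s(\bS,k+1)=k$;
\item $s(\bS,k)\ge n^{1-\varepsilon}$ and $s(\bS,k+1)\le C$, where $C$ depends only on $k$ and $\varepsilon$;
\item $s(\bS,k)=(1-o(1))\,n$ and $s(\bS,k+1)\le(\log n)^{C}$, where $C$ depends only on $k$;
\item $s(\bS,k)\ge e^{-2}n-1$ and $s(\bS,r)\le r-1$ for some $r\le k+(k-1)\log_kn$.
\end{enumerate}
Moreover, all these patterns satisfy, for every $q\ge1$,
\begin{equation}\label{eq:finiteq}
s(\bS,k,q)+1\ \ge\ \frac{q}{q+\log_kn}\,\bigl(s(\bS,k)+1\bigr).
\end{equation}
\end{Theorem}

\begin{Remark}\label{rem:opt}
Three features of Theorem~\ref{thm:gap} are best possible. First, no gap can occur with fewer switches than in item~1. A signal with at most $k-1$ switches uses at most $k$ subsystems, so $s(\bS,k+1)\le k-1$ implies $s(\bS,k)=s(\bS,k+1)$. Second, the leading term $n$ in item~3 is the largest that Theorem~\ref{thm:bounds} allows. Third, $(\log n)^C$ in item~3 cannot be replaced by a constant, because Theorem~\ref{thm:bounds} gives
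\[s(\bS,k)\le n-c\le\Bigl(1-\frac1{s(\bS,k+1)+1}\Bigr)n.\]
\end{Remark}

\section{Proof of Theorem~\ref{thm:bounds}}\label{sec:proof1}
In the first three subsections, we work with a single system whose pattern $\bT$ has $d$ state nodes. Later, $\bT$ will be $\bS$, $\hat\bS$, or the pattern of a component of a cover. The subsystems are $P=(P_1,\dots,P_k)\in\bT^k$, with $P_\ell=[A_\ell\ B_\ell]$ and subscripts read modulo $k$. The signal is cyclic, so $\Phi_j=e^{h_1A_1}\cdots e^{h_{j-1}A_{j-1}}$. We allow the $h_j$ to be arbitrary real numbers. A statement that holds for almost all real $h_j$ also holds for almost all positive ones.

\subsection{Nonzero eigenvalues}
The next fact is classical (see~\cite{lin,hosoe}). We include a short proof.

\begin{Lemma}\label{lem:nonzero}
If the digraph of $\bT$ is accessible, then $\im A^d\subseteq\langle A|B\rangle$ for almost all $[A\ B]\in\bT$.
\end{Lemma}
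\begin{proof}
If the inclusion fails, then $A$ is not nilpotent on $\R^d/\langle A|B\rangle$. Hence $yA=\lambda y$ and $yB=0$ for some complex $\lambda\ne0$ and some complex row vector $y\neq0$. Fix the support $X$ of $y$ and normalize one entry to $1$. The pairs $(y,\lambda)$ then form a variety of dimension $|X|$.

For fixed $(y,\lambda)$, each column of $[A\ B]$ indexed by $X$ satisfies an inhomogeneous linear equation, which defines a hyperplane or the empty set. By accessibility, some node outside $X$ has an edge into $X$, and its column satisfies one more nontrivial equation. These $|X|+1$ equations involve disjoint sets of entries. The complex solutions $(A,B,y,\lambda)$ therefore form a variety of dimension less than $\dim\bT$. Its projection lies in the zero set of a nonzero polynomial on $\bT$, and there are finitely many $X$.
\end{proof}

Define the enlarged space
\[\cR_N^+:=\sum_{j=1}^N\Phi_j\bigl(\langle A_j|B_j\rangle+\im A_j^d\bigr).\]

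\begin{Lemma}\label{lem:reduce}
Suppose that the digraph of $\bT$ is accessible and that $\cR^+_N=\R^d$ for one choice of $(P,h)$. Then $\cR_N=\R^d$ for almost all $(P,h)$.
\end{Lemma}
\begin{proof}
The space $\cR_N^+$ is the column space of a matrix analytic in $(P,h)$, so it equals $\R^d$ almost everywhere. By Lemma~\ref{lem:nonzero}, it also equals $\cR_N$ almost everywhere.
\end{proof}

The choice of $P$ in this lemma need not be controllable. In particular, we may use identical individuals, or delete the edges that provide accessibility.

\subsection{Each segment gains a dimension}
Let $F$ be a polynomial map from $\bT$ to matrices with $d$ rows. The subspace \emph{generated} by a set of vectors is the smallest subspace that contains them and is invariant under $A_1,\dots,A_k$. Let $W_F(P)$ be the subspace generated by the columns of $F(P_1),\dots,F(P_k)$. It is the column space of a matrix polynomial in $P$, and we denote its generic dimension by $w_F$.

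\begin{Lemma}\label{lem:gain}
Let $F,F'$ be two such maps, with $W_{F'}(P)\subseteq W_F(P)$ for all $P$. For $N\ge0$, let $z_N$ be the generic dimension of
\[Z_N(P,h):=W_{F'}(P)+\sum_{j=1}^N\Phi_j\im F(P_j)\ \subseteq\ W_F(P).\]
If $z_N<w_F$, then $z_{N+1}>z_N$. In particular, if $N\ge w_F-w_{F'}$, then $Z_N(P,h)=W_F(P)$ for almost all $(P,h)$.
\end{Lemma}
\begin{proof}
Suppose that $z_{N+1}=z_N$. We show that the sequence is constant from $N$ on, and then that it attains $w_F$.

\smallskip\noindent\emph{Proof that the sequence is constant from $N$ on.}
For almost all $(P,h)$,
\[\Phi_{N+1}\im F(P_{N+1})\subseteq W_{F'}(P)+\sum_{j=1}^N\Phi_j\im F(P_j).\]
Fix $i\ge0$. All subsystems range over the same space $\bT$, so the inclusion remains true almost everywhere after each $(P_j,h_j)$ is replaced by $(P_{i+j},h_{i+j})$. This substitution leaves $W_{F'}(P)$ unchanged and turns $\Phi_j$ into $\Phi_{i+1}^{-1}\Phi_{i+j}$. Multiplying by $\Phi_{i+1}$, which preserves $W_{F'}(P)$, gives
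\[\Phi_{i+N+1}\im F(P_{i+N+1})\subseteq Z_{i+N}(P,h)\]
almost everywhere. Hence $z_{i+N+1}=z_{i+N}$.

\smallskip\noindent\emph{Proof that the sequence attains $w_F$.}
This step is a version of the single-signal theorem of~\cite{sun,xie}. Fix $P$ with $\dim W_F(P)=w_F$. For a real sequence $h$ whose length $L$ is a multiple of $k$, put $Z(h):=Z_L(P,h)$ and $\Phi(h):=\Phi_{L+1}$. Under concatenation,
\begin{equation}\label{eq:concat}
Z(hh')=Z(h)+\Phi(h)Z(h').
\end{equation}
Let $Z^*$ be the sum of all $Z(h')$. By~\eqref{eq:concat}, it is invariant under every $\Phi(h)$, hence under every $e^{tA_\ell}$, and hence under every $A_\ell$. Taking $h'=0$ shows that it contains each $\im F(P_\ell)$. Thus $Z^*=W_F(P)$. Now choose $h$ with $\dim Z(h)$ maximal. Then~\eqref{eq:concat} forces $\Phi(h)Z^*\subseteq Z(h)$, so $\dim Z(h)=w_F$.

The last assertion of the lemma follows because $z_0=w_{F'}$.
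\end{proof}

\subsection{From covers to signals}
Given a $k$-cover, label its edges by $1,\dots,k$ so that edges leaving the same node have distinct labels and all cycle edges have label $1$. Let $P^\circ_\ell$ be the $0/1$ matrix of the edges with label $\ell$. Then $A^\circ_1$ permutes the unit vectors of the cycle nodes, so these vectors lie in the image of every power of $A_1^\circ$. For a cover edge $(v,w)$ with label $\ell$, column $v$ of $P^\circ_\ell$ is $e_w$. Following the edges of the cover, we obtain two facts about $P^\circ$:
\begin{enumerate}
\item[(a)] the subspace generated by $\im (A_1^\circ)^d$ contains $e_v$ for every node $v$ of a cycle component;
\item[(b)] the subspace generated by the columns of the $B^\circ_\ell$ contains $e_v$ for every state node $v$ of a tree component.
\end{enumerate}

\begin{proposition}\label{prop:cover}
Suppose that the digraph of $\bT$ is accessible and has a $k$-cover. Suppose that each cycle component has at most $N$ nodes, and that the number $d'$ of state nodes of each tree component satisfies $(1-1/k)d'+1\le N$. Then the cyclic signal with $N$ segments is controlling for almost all $(P,h)$.
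\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:reduce} with all entries outside the cover set to zero. The system then splits into blocks with separate inputs, one for each component, and $\cR^+_N$ splits accordingly. It suffices to show that $\cR_N^+$ is the whole space for each block, for almost all $(P,h)$. We may thus assume that $\bT$ is the pattern of one component, with $d$ state nodes.

\smallskip\noindent\emph{Cycle components.}
Take $F=A^d$ and $F'=0$. By (a), $w_F=d\le N$. Lemma~\ref{lem:gain} gives $\cR_N^+\supseteq Z_N=\R^d$ almost everywhere.

\smallskip\noindent\emph{Tree components.}
Here each $B_\ell$ is a single column. Write $W_i$ and $w_i$ for $W_F$ and $w_F$ with $F=A^iB$. Then $W_{i+1}\subseteq W_i$ and $W_d=0$, and $w_0=d$ by (b). We claim that
\begin{equation}\label{eq:growth}
w_i\le k+k\,w_{i+1}.
\end{equation}
For $a=0,\dots,k-1$, let $W_{i,a}(P)$ be generated by the $k$ vectors $A_{\ell+a}A_\ell^iB_\ell$, $1\le\ell\le k$. Then
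\[W_i(P)=\spn\{A_\ell^iB_\ell:1\le\ell\le k\}+\sum_{a=0}^{k-1}W_{i,a}(P).\]
Give the control node depth $0$. Define $P'\in\bT^k$ by letting $P'_\ell$ agree with $P_\ell$ on edges that enter nodes of depth at most $i+1$, and with $P_{\ell+a}$ on all other edges. Then $(A'_\ell)^iB'_\ell=A^i_\ell B_\ell$, and this vector is supported at depth $i+1$. The vectors supported at depths at least $i+1$ form an invariant subspace on which $A'_\ell=A_{\ell+a}$. Hence $W_{i,a}(P)=W_{i+1}(P')$, which has dimension at most $w_{i+1}$. This proves~\eqref{eq:growth}.

It follows that $w_i-w_{i+1}\le(1-1/k)w_i+1\le N$. Apply Lemma~\ref{lem:gain} with $F=A^iB$ and $F'=A^{i+1}B$. For almost all $(P,h)$ and all $i<d$, it gives
\[W_i=W_{i+1}+\spn\{\Phi_jA_j^iB_j:1\le j\le N\}\subseteq W_{i+1}+\cR_N.\]
Descending induction on $i$ gives $\R^d=W_0\subseteq\cR_N\subseteq\cR_N^+$.
\end{proof}

\subsection{Completion of the proof}
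\noindent\emph{Upper bound in item~1.}
For $k=1$, the system is time-invariant and the claim follows from the Kalman rank condition. Let $k\ge2$, and take the $k$-cover of $\hat G$ from Lemma~\ref{lem:cover}. A cycle component lies within one individual, so it has at most $n$ nodes. Removing the root of a tree component leaves at most $k$ subtrees, each within one individual. Such a component therefore has at most $kn$ state nodes. Proposition~\ref{prop:cover} applies to $\hat\bS$ with $N=(k-1)n+1$.

\smallskip\noindent\emph{Equality in item~1.}
Let $G$ be the complete $k$-ary out-tree of depth $H\ge1$, with one control node joined to its root. Then $n=1+k+\dots+k^H$. For $q=k$, the digraph $\hat G$ is its own $k$-cover, so $\bS$ is structurally controllable for $(k,k)$ by Proposition~\ref{prop:cover}.

Take any ensemble with this pattern, and let $U$ be generated by the $k$ vectors $A[\ell]B[\ell]$. Every product of $H+1$ state matrices vanishes, so
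\[\dim U\le k(1+k+\dots+k^{H-1})=n-1.\]
Modulo $U$, each term of~\eqref{eq:reach} has dimension at most one. Any controlling signal thus has at least $kn-(n-1)$ segments, that is, at least $(k-1)n$ switches.

\smallskip\noindent\emph{Upper bound in item~2.}
Apply Lemma~\ref{lem:gain} to $\bT=\bS$, with $F=A^n$ and $F'=0$. By Lemma~\ref{lem:cover} and (a), $w_F=n$. The $0/1$ matrix of a family of disjoint cycles covering $c$ nodes shows that $z_1\ge c$. Hence $Z_N(P,h)=\R^n$ for $N=n-c+1$ and some $(P,h)$.

Give all $q$ individuals these same subsystems $P$. Then $\im A[\ell]^{nq}$ is the direct sum of $q$ copies of $\im A_\ell^n$. The enlarged space of the stacked system therefore contains the direct sum of $q$ copies of $Z_N$, which is $\R^{nq}$. Now apply Lemma~\ref{lem:reduce} to $\hat\bS$.

\smallskip\noindent\emph{Lower bound in item~2.}
The coefficient of $z^{n-i}$ in $\det(zI-A_p[\ell])$ is a sum over families of disjoint cycles covering $i$ nodes. Thus $A_p[\ell]$ has at most $c$ nonzero eigenvalues, counted with multiplicity, and $A[\ell]^n$ has rank at most $qc$. Each term of~\eqref{eq:reach} then has dimension at most $qc+mn$. A controlling signal satisfies $N(qc+mn)\ge nq$. Letting $q\to\infty$ gives $s(\bS,k)+1\ge n/c$.

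\smallskip\noindent\emph{Equality in item~2.}
Join one control node to state nodes $\alpha_1,\dots,\alpha_c$, put a self-loop on each of them, and add the path $\alpha_c\to\alpha_{c+1}\to\dots\to\alpha_n$. Every $k\ge2$ belongs to $\cK(\bS)$ by~\eqref{eq:hall}. The last $n-c+1$ coordinates evolve independently of the others, and the only cycle among them is one self-loop. The lower bound just proved shows that they need $n-c$ switches. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:proof2}

\subsection{Layered patterns}
Fix $k\geq2$, $H\ge1$, and nonnegative integers $g_0,\dots,g_{H-1}$ with $g_0=1$. Define
\[n_0:=0,\qquad n_{i+1}:=k(n_i+g_i),\qquad v_i:=(1-1/k)\,n_i.\]
The $v_i$ are integers and satisfy
\begin{equation}\label{eq:tight}
v_{i+1}=k\,v_i+(k-1)g_i.
\end{equation}
The state nodes are divided into \emph{layers} $L_1,\dots,L_H$ with $|L_i|=v_i$, and sets of \emph{loop nodes} $\Gamma_0,\dots,\Gamma_{H-1}$ with $|\Gamma_i|=g_i$. Put $L_0:=\varnothing$ and $\Gamma_0=\{\gamma_0\}$. There is one control node, and the edges are the following:
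\begin{itemize}
\item an edge from the control node to each loop node;
\item a self-loop at each loop node;
\item all edges from $L_i\cup\Gamma_i$ to $L_{i+1}$, for $0\le i<H$.
\end{itemize}
This digraph is accessible. Since $n_{i+1}-n_i=g_i+v_{i+1}$, the number of state nodes is
\begin{equation}\label{eq:n}
n=n_H=\sum_{i=0}^{H-1}g_ik^{H-i}.
\end{equation}

\subsection{The exact number of switches with $k$ subsystems}
With $k$ subsystems and $q$ large, adding loop nodes beyond $\gamma_0$ does not reduce the number of switches at all.

\begin{proposition}\label{prop:exact}
Every layered pattern has $k^*=k$, and for all $q\geq1$,
\[\frac{q\,k^H}{q+H}\ \le\ s(\bS,k,q)+1\ \le\ k^H.\]
In particular, $s(\bS,k)=k^H-1$.
\end{proposition}

The lower bound comes from the following invariant subspace.

\begin{Lemma}\label{lem:quot}
Let $A_1,\dots,A_k$ be any state matrices with a layered pattern, and let $\lambda_\ell$ be the weight of the loop at $\gamma_0$ in $A_\ell$. There is a common invariant subspace $U$ of codimension at least $k^H$ that contains $\im A_\ell^H(A_\ell-\lambda_\ell I)$ for every $\ell$.
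\end{Lemma}
\begin{proof}
Grassmannians are compact, so the conclusion is preserved under limits of the matrices. We may therefore assume that all loop weights of $A_1$ are nonzero.

Let $E_i$ be the coordinate subspace of $L_i\cup\dots\cup L_H$, with $E_{H+1}:=0$. Then $A_\ell E_i\subseteq E_{i+1}$. Let $\gamma\in\Gamma_i$ have loop weight $\lambda_{\gamma,\ell}$ in $A_\ell$, so that $(A_\ell-\lambda_{\gamma,\ell}I)e_\gamma\in E_{i+1}$. Since $A_1$ is nilpotent on $E_{i+1}$, the map $A_1-\lambda_{\gamma,1}I$ is invertible there. Hence there is a vector $\xi_\gamma\in e_\gamma+E_{i+1}$ with $A_1\xi_\gamma=\lambda_{\gamma,1}\xi_\gamma$.

The subspace $U_\gamma$ generated by $\xi_\gamma$ is the sum of $\R\xi_\gamma$ and the subspace generated by the $k-1$ vectors
\[(A_\ell-\lambda_{\gamma,\ell}I)\xi_\gamma\in E_{i+1},\qquad\ell=2,\dots,k.\]
Every product of $H-i$ state matrices vanishes on $E_{i+1}$. Thus
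\[\dim U_\gamma\le1+(k-1)(1+k+\dots+k^{H-i-1})=k^{H-i}.\]
Let $U:=\sum_{\gamma\ne\gamma_0}U_\gamma$. By~\eqref{eq:n}, $\dim U\le n-k^H$.

Finally, $\R^n=U+\R e_{\gamma_0}+E_1$. The matrix $A_\ell-\lambda_\ell I$ maps $\R e_{\gamma_0}+E_1$ into $E_1$, and $A_\ell^HE_1=0$. This gives the required inclusion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Keep all self-loops. For each $i<H$, assign $k$ children in $L_{i+1}$ to each node of $L_i$, and $k-1$ children in $L_{i+1}$ to each node of $\Gamma_i$. By~\eqref{eq:tight}, we can do this so that every node of $L_{i+1}$ is used exactly once. The result is a $k$-cover in which the component of $\gamma\in\Gamma_i$ has $k^{H-i}$ nodes and the control node is isolated. Its $q$ copies form a $k$-cover of $\hat G$. Proposition~\ref{prop:cover} gives the upper bound and shows that $k\in\cK(\bS)$. The set $\Gamma_0\cup L_1$ has $k$ nodes and only one state in-neighbor, so $k^*=k$ by~\eqref{eq:hall}.

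For the lower bound, take any ensemble with the pattern. Let $U_p$ and $\lambda_{p,\ell}$ be given by Lemma~\ref{lem:quot} for individual $p$. The quotient $Q:=\bigoplus_p\R^n/U_p$ has dimension at least $qk^H$. The map induced by $A[\ell]$ on $Q$ is annihilated by the polynomial
\[z^H\prod_{p=1}^q(z-\lambda_{p,\ell}),\]
which has degree $q+H$. There is only one input, so the image in $Q$ of each term of~\eqref{eq:reach} has dimension at most $q+H$. A controlling signal with $N$ segments, in any order and of any lengths, must therefore satisfy $N(q+H)\ge qk^H$.
\end{proof}

\begin{Remark}
The value $s(\bS,k)=k^H-1$ is unchanged if the signal may depend on the initial and target states. For each of the finitely many sequences $(\ell_1,\dots,\ell_N)$, the points of $Q$ reachable from the origin lie in a smooth image of $\R^{N(q+H+1)}$, where the extra $N$ coordinates are the segment lengths. These images have measure zero unless $N(q+H+1)\ge qk^H$.
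\end{Remark}

\subsection{Few switches with more subsystems}
With $r>k$ subsystems, the tree of a loop node can grow faster than the layers do. A few loop nodes can then take over an entire layer.

Fix integers $r>k$ and $D,M\geq1$. Set $H:=MD$ and
\[\eta:=\frac{k-1}{r-k}\Bigl(\frac kr\Bigr)^{D-1}.\]
For $1\le i<H$, choose $g_i:=\lceil\eta n_i\rceil$ if $D$ divides $i$, and $g_i:=0$ otherwise.

\begin{proposition}\label{prop:few}
The resulting layered pattern satisfies
\[s(\bS,r)\le r^{2D-1}-1\qquad\text{and}\qquad k^H\le n\le k^H\exp\Bigl(M\eta+\frac1{k^D-1}\Bigr).\]
\end{proposition}
\begin{proof}
We construct an $r$-cover that contains all self-loops. Fix $i\in\{0,D,\dots,H-D\}$, and note that $g_i\ge\eta n_i$. For $1\le j\le D$, we have $v_{i+j}=(k-1)k^{j-1}(n_i+g_i)$. Declare
\[y_j:=\min\{v_{i+j},\ (r-1)r^{j-1}g_i\}\]
nodes of $L_{i+j}$ to be \emph{new}, and the remaining $o_j:=v_{i+j}-y_j$ nodes to be \emph{old}. For this value of $i$, all $o_0:=v_i$ nodes of $L_i$ count as old. From~\eqref{eq:tight} and $r>k$, we obtain
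\[y_1\le(r-1)g_i,\qquad y_{j+1}\le r\,y_j\quad(1\le j<D),\qquad o_{j+1}\le k\,o_j\quad(0\le j<D).\]
We can therefore give the new nodes of $L_{i+1}$ parents in $\Gamma_i$, give the other new nodes new parents, and give the old nodes of $L_{i+1},\dots,L_{i+D}$ old parents, so that no node has more than $r$ out-neighbors. Doing this for every $i$ yields an $r$-cover.

The last of these layers has no old nodes. Indeed,
\[\bigl[(r-1)r^{D-1}-(k-1)k^{D-1}\bigr]g_i\ \ge\ (r-k)r^{D-1}\eta\,n_i=(k-1)k^{D-1}n_i,\]
which says that $o_D=0$. The descendants of a node of $\Gamma_i$ are new in layers $L_{i+1},\dots,L_{i+D}$ and old in the next $D$ layers, so none lies beyond $L_{i+2D-1}$. Its component thus has at most
\[1+(r-1)(1+r+\dots+r^{2D-2})=r^{2D-1}\]
nodes. Proposition~\ref{prop:cover}, applied with $r$ subsystems to $q$ copies of this cover, gives the first claim.

For the second claim, put $\rho_a:=n_{aD}/k^{aD}$. Then $\rho_1=1$ and $\rho_M=n/k^H$. For $1\le a<M$,
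\[\rho_a\le\rho_{a+1}=\rho_a+g_{aD}k^{-aD}\le(1+\eta)\rho_a+k^{-aD}\le\rho_a\exp(\eta+k^{-aD}).\]
Multiplying these inequalities completes the proof.
\end{proof}

\subsection{Choice of the parameters}
In all cases, Proposition~\ref{prop:exact} gives $k^*=k$ and $s(\bS,k)=k^H-1$. It also gives~\eqref{eq:finiteq}, because $H\le\log_kn$. We let $M\to\infty$ and use Proposition~\ref{prop:few}.

\smallskip\noindent\emph{Item~1.}
Take $r=k+1$, $D=1$, and $M=H\ge2$. Then $\eta=k-1$, so $n_1=k$ and $n_{i+1}=k^2n_i$ for $i\ge1$. Hence $n=k^{2H-1}$ and $k^H=\sqrt{kn}$. We have $s(\bS,k+1)\le k$. Equality holds by the first observation in Remark~\ref{rem:opt}, since $s(\bS,k)>k-1$.

\smallskip\noindent\emph{Item~2.}
Take $r=k+1$, and fix $D$ so large that $e^\eta\le k^{\varepsilon D/2}$. Then $n\le e\,k^{(1+\varepsilon/2)H}$, so $k^H-1\ge n^{1-\varepsilon}$ for large $M$. Moreover, $s(\bS,k+1)<(k+1)^{2D-1}$, which depends only on $k$ and $\varepsilon$.

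\smallskip\noindent\emph{Item~3.}
Take $r=k+1$ and $D=1+\lceil2\log M/\log(1+1/k)\rceil$. Then $\eta\le(k-1)/M^2$ and $D\to\infty$, so $n/k^H\to1$. Moreover, $(k+1)^{2D-1}\le M^{C'}$ for $M\geq 2$, with $C'$ depending only on $k$, and $M\le\log_kn$.

\smallskip\noindent\emph{Item~4.}
Take $D=1$, $M=H$, and $r=k+(k-1)H$. Then $\eta=1/H$, so $n\le e^2k^H$, and $s(\bS,r)\le r-1$. \qed

\section{Conclusions and Outlooks}\label{sec:end}
The criterion of~\cite{yin} remains valid when the signal is limited to $(k-1)n$ switches, whatever the size of the ensemble. For $k\in\cK(\bS)$, the limit can be lowered to $n-c$. Neither limit can be lowered further in general. The numbers of subsystems and switches, however, cannot always be minimized together: $k^*$ subsystems may need almost $n$ switches where $k^*+1$ subsystems need only polylogarithmically many.

We have not determined the full trade-off. In particular, we do not know whether $k\in\cK(\bS)$ and $s(\bS,k+1)\le k$ always imply $s(\bS,k)=O(\sqrt{kn})$. If they do, then the growth rate in item~1 of Theorem~\ref{thm:gap} is optimal as well.

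\end{document}
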